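\documentclass[final,11pt]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{{\mathcal {#1}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{remark}{Remark}

\title{A Matrix-Vector Lower Bound for Stationary Points
in Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hager, Phan, and Zhu showed that, for strongly concave minimization, the
shortest of the first $k$ steps of their approximate Newton algorithm has
length $O(1/\sqrt{k})$.
We show that this rate is optimal in sparse principal component analysis
among all algorithms, deterministic or randomized, that access the covariance
matrix through matrix-vector products and return a point at least as good as
the standard starting guess.
For each fixed step size, order $\epsilon^{-2}$ products are necessary and
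sufficient to find such a point at which the gradient projection step has
length at most $\epsilon$.
The matrices that resist $k$ products have eigenvalues in $[1,2]$ and
dimension $n = O(k^4)$, and the cardinality bound is $n/2$.
The constants depend on the step size.
Thus the acceleration that the Lanczos method gives in ordinary principal
component analysis is lost, in the worst case, under a cardinality constraint.
\end{abstract}

\begin{keywords}
sparse principal component analysis, gradient projection, approximate Newton,
oracle complexity, matrix-vector products, randomized algorithms
\end{keywords}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{A LOWER BOUND FOR SPARSE PCA}{A LOWER BOUND FOR SPARSE PCA}

\section{Introduction}
Sparse principal component analysis (PCA) looks for a direction of large
variance that involves at most $\kappa$ of the $n$ variables.
If $\Sigma$ is the covariance matrix, then the problem is
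\begin{equation}\label{spca}
\min \{ f(x) = -x\tr \Sigma x : x \in \Omega \}, \quad
\Omega = \{ x \in \mathbb{R}^n : \|x\| = 1, \ \|x\|_0 \le \kappa \} .
\end{equation}
For large $n$, it is usually treated by iterations whose main cost is a
product with $\Sigma$ and whose goal is a stationary point.
Several of them can be written
\begin{equation}\label{model}
x_{j+1} \in \arg\min \left\{ \nabla f(x_j)(y - x_j)
+ \frac{\alpha_j}{2} \|y - x_j\|^2 : y \in \Omega \right\} .
\end{equation}
The choice $\alpha_j = 0$ gives the truncated power method
\cite{luss,yuan}, a relative of the generalized power method \cite{journee}.
Hager, Phan, and Zhu \cite{hpz} study $\alpha_j > 0$, which is gradient
projection with step size $1/\alpha_j$, and $\alpha_j < 0$, which is their
approximate Newton algorithm.
In \cite[Thm.~3.5]{hpz}, the steps $E_j = \|x_{j+1} - x_j\|$ of the latter
algorithm, under a nonmonotone line search with memory $M$, are shown to satisfy
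\begin{equation}\label{hpzrate}
\min \{ E_j : 0 \le j < kM \} = O(1/\sqrt{k}) .
\end{equation}

There are two reasons to hope for a better rate.
In the experiments of \cite{hpz}, a Barzilai-Borwein (BB) choice of $\alpha_j$
can be much faster than the truncated power method.
And when $\kappa = n$, acceleration is a theorem:
$k$ steps of the Lanczos method from a random start give an expected relative
error $O((\log n)^2/k^2)$ in the objective \cite{kw}, and hence a point where the
power method takes a step of length $O((\log n)/k)$.

Existing lower bounds do not decide the matter.
In \cite{ser}, tight bounds on the number of matrix-vector products are
obtained for ordinary PCA.
In \cite{carmon1,carmon2}, lower bounds are given for finding stationary points of
unconstrained functions that are not quadratic.
The closest result that we know is the recent bound of order $\epsilon^{-2}$ in
\cite{barrier} for constrained problems, which covers a quadratic objective over
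a known polytope.
Matrix-vector lower bounds over a prescribed set are proved in
\cite{ks,wufang} for games on the simplex.
In \cite{cmw}, the estimation error in a statistical model of sparse PCA is
bounded from below for methods that use componentwise nonlinearities and a
fixed number of iterations.
Problem (\ref{spca}) differs from these in several ways.
The objective is concave, so a step length is never limited by curvature.
The set $\Omega$ is prescribed, so a hard example cannot be hidden by a rotation.
Finally, $\Omega$ is not convex, and the set of fixed points of
gradient projection grows as the step size decreases (see also \cite{be,bv}).
Indeed, any unit eigenvector of a $\kappa \times \kappa$ principal submatrix of
$\Sigma$ with no zero component is a fixed point for a small enough step size.

In this paper, we show that no acceleration is possible, however small the
fixed step size that is used to measure stationarity.
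Fix $L \ge 0$, and suppose that $\kappa \ge Ck^4$ and $n \ge 2\kappa$.
We construct a random matrix with eigenvalues in $[1,2]$ on which every
algorithm that makes $k$ products has, with probability at least $1/2$, one of
two outcomes.
Either its answer is worse than the best coordinate vector, which is the
starting guess in \cite{hpz,yuan}, or every step (\ref{model}) from its answer
with $\alpha_j \le L$ has length at least $c/\sqrt{k}$.
Here $c$ and $C$ depend only on $L$.
The algorithm may be randomized, may multiply dense vectors, and may do
unlimited computation between products.
The same holds for block methods that make $q$ products in $k$ rounds, provided
$\kappa \ge Ck^3q$.
In particular, the exponent in (\ref{hpzrate}) is exact for each fixed $M \ge 1$.

The construction draws on known ideas.
Chains that must be discovered one link at a time are standard in oracle
complexity \cite{nesterov,carmon2}, and a wave that travels from a seed through
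coupled random blocks is the mechanism of spatial coupling \cite{djm}.
Each of our links is a nearly sparse vector planted in a random subspace \cite{dh},
with moments matched to those of a Gaussian as in \cite{dks}.
The analysis uses Gaussian conditioning \cite{bm,bolthausen} and the
observation process of stochastic localization \cite{em}.
What is new is a chain in which no choice of support can stop the wave
(Proposition~\ref{wave}), together with a proof that exact adaptive products cannot
overtake the wave in polynomial dimension (Proposition~\ref{hide}).

Section~\ref{measure} defines the stationarity measure and the class of algorithms.
Section~\ref{chain} constructs the chain, and Section~\ref{products} bounds
what can be learned about it from products.
Section~\ref{lower} proves the main result, Theorem~\ref{main}, and applies it
to the algorithms of \cite{hpz}.

{\bf Notation.}
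We write $\|\cdot\|$ for the Euclidean norm and the matrix norm that it induces,
$\|x\|_0$ for the number of nonzero components of $x$, $\one$ for the vector of ones,
and $e_1$ for the first coordinate vector.
Gradients are row vectors.
The vector $x_{\C{S}}$ agrees with $x$ on the index set $\C{S}$ and vanishes
elsewhere, and $T_\kappa(x) = x_{\C{S}}$ where $\C{S}$ indexes $\kappa$ components of
largest magnitude.
Superscripts on vectors denote blocks.
For a subspace $\C{W}$, the orthogonal projections onto $\C{W}$ and its
complement are $P_{\C{W}}$ and $P_{\C{W}}^\perp$.
Scalar functions act on vectors componentwise.

\section{Stationarity measure}
\label{measure}
For $x \in \Omega$ and $\alpha \in \mathbb{R}$, the decrease predicted by the
model in (\ref{model}) is
\[
\Delta_\alpha (x) = - \min \left\{ \nabla f(x)(y - x)
+ \frac{\alpha}{2} \|y - x\|^2 : y \in \Omega \right\} .
\]
Let $\C{X}_\alpha(x)$ be the set of minimizers.
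Then $\Delta_\alpha(x) \ge 0$, with equality exactly when $x \in \C{X}_\alpha(x)$.
Since $\|y - x\|^2 = -2x\tr(y-x)$ on $\Omega$, the model equals $-p\tr(y-x)$ with
$p = (2\Sigma + \alpha I)x$.
Hence,
\begin{equation}\label{formula}
\Delta_\alpha(x) = \|T_\kappa(p)\| - p\tr x , \quad p = (2\Sigma + \alpha I)x .
\end{equation}
A lower bound for $\Delta_L$ controls every step with $\alpha \le L$.
\smallskip

\begin{lemma}\label{step}
Suppose that $I \preceq \Sigma \preceq 2I$, $L \ge 0$, and $x \in \Omega$.
If $\alpha \le L$ and $y \in \C{X}_\alpha(x)$, then
\[
\Delta_L(x) \le \Delta_\alpha(x) \quad \mbox{and} \quad
\Delta_L(x) \le (L+4)\|y - x\|^2 .
\]
\end{lemma}
\begin{proof}
The first inequality holds since the model increases with $\alpha$.
If $\alpha < L$ and $y' \in \C{X}_L(x)$, then adding the optimality inequalities for
$y$ and $y'$ gives $\|y' - x\| \le \|y - x\|$, as in the proof of
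\cite[Thm.~3.4]{hpz}.
We may therefore assume that $\alpha = L$.
With $p$ as in (\ref{formula}), put $\nu = \|T_\kappa(p)\| \in (0, L+4]$.
Let $\C{R}$ and $\C{S}$ be sets of $\kappa$ indices that contain the supports of
$x$ and $y$ respectively.
Since $p\tr y = \nu$, we have $p_{\C{S}} = \nu y$, and
$\|p_{\C{R}\setminus\C{S}}\| \le \|p_{\C{S}\setminus\C{R}}\|
= \nu \|y_{\C{S}\setminus\C{R}}\|$.
It follows that
\[
\Delta_L(x) = \nu (1 - y\tr x) - p_{\C{R}\setminus\C{S}}\tr x
\le \frac{\nu}{2}\|y-x\|^2
+ \nu \|y_{\C{S}\setminus\C{R}}\| \|x_{\C{R}\setminus\C{S}}\|
\le \nu \|y - x\|^2 ,
\]
which completes the proof.
\end{proof}

The upper bound that we will match comes from the usual summation argument
\cite{hpz,journee}.
\smallskip

\begin{proposition}\label{upper}
If $I \preceq \Sigma \preceq 2I$, $L \ge 0$, $x_0 \in \Omega$, and
$x_{j+1} \in \C{X}_L(x_j)$ for each $j$, then $f(x_j) \le f(x_0)$ for each $j$ and
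\[
\min_{0 \le j < k} \left( \Delta_L(x_j) + \|x_{j+1} - x_j\|^2 \right) \le 1/k .
\]
\end{proposition}
\begin{proof}
Expanding $f$ about $x_j$ gives
$f(x_{j+1}) \le f(x_j) - \Delta_L(x_j) - \|x_{j+1} - x_j\|^2$.
Sum over $j$, and note that $-2 \le f \le -1$ on $\Omega$.
\end{proof}

By a {\it $(k,q)$-algorithm} we mean a procedure that works in $k$ rounds.
In each round it submits a list of vectors in $\mathbb{R}^n$ and receives their exact
products with $\Sigma$.
It submits at most $q$ vectors in all, and then returns a point $x \in \Omega$.
Each list, and the returned point, is an arbitrary Borel function of the earlier
answers and a random seed.
Any method that makes $k$ products is a $(k,k)$-algorithm.

\section{A chain of random matrices}
\label{chain}
Fix $L \ge 0$ and define the constants
\begin{equation}\label{constants}
\begin{array}{c}
H = 2L + 7, \quad t = 800H^2, \quad \bar{t} = 4H^2 t, \quad a = 5\bar{t}, \\[.08in]
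\displaystyle \rho = \frac{a}{a+1}, \quad
\lambda = \frac{2\rho}{1+\rho^2}, \quad u_0 = \frac{2}{1-\lambda} .
\end{array}
\end{equation}
Since $1/(1-\lambda) = a^2 + (a+1)^2 \le 3a^2 = 1200H^4t^2 \le t^4$, we have
\begin{equation}\label{lambda}
4/5 \le \lambda < 1, \quad
\lambda(1 + t^{-4}) \le \lambda(2 - \lambda) < 1, \quad
(1-\rho)u_0 \ge a .
\end{equation}
Let $\delta \in (0,1/2)$ be a parameter, eventually fixed in terms of $L$.
We always assume that $\lambda(1+\delta)^2 \le (1+\lambda)/2$ and
$u_0\sqrt{\delta} \le 1$.

The chain has $K$ layers, each with $m$ coordinates.
For $1 \le j \le K$, let $\C{S}_j$ contain each element of $\{1, \ldots, m\}$
independently with probability $\delta$, and let $\xi_j \in \mathbb{R}^m$ and
$\Gamma_j \in \mathbb{R}^{m \times d}$ have standard normal entries.
All of these are independent.
Define
\begin{equation}\label{G}
\chi_j = \one_{\C{S}_j} + \delta(\xi_j - \one), \quad
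v_j = \chi_j/\sqrt{\delta}, \quad
G_j = [\, v_j \ \ \Gamma_j \,] \in \mathbb{R}^{m \times (1+d)} .
\end{equation}
Thus $\chi_j$ is close to the indicator of $\C{S}_j$, while the entries of $v_j$,
like those of $\Gamma_j$, have mean 0 and variance 1.
Let $A$ be the symmetric matrix of order $Km$ whose $(j,l)$ block is
$G_jG_l\tr/(2m)$ if $|j - l| = 1$, and is zero otherwise.
Let $h \in \mathbb{R}^{Km}$ have the blocks
\[
h^1 = \one + (\lambda u_0/2)\chi_1 \quad \mbox{and} \quad
h^j = \one \ \mbox{ for } j > 1 .
\]

Given $z \in \mathbb{R}^{Km}$, put $y = h + \lambda Az$.
We call $z$ an {\it equilibrium} if there is a vector $\hat{z}$ such that
$\|z^j - \hat{z}^j\| \le \delta\sqrt{m}$ for each layer $j$ and, for each coordinate $i$,
\begin{equation}\label{equil}
\hat{z}_i \in \{0, y_i\}, \qquad
\hat{z}_i = 0 \ \mbox{ if } |y_i| \le t, \qquad
\hat{z}_i = y_i \ \mbox{ if } |y_i| \ge \bar{t} .
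\end{equation}
Between the two thresholds the choice is free.
This freedom corresponds to the many fixed points that gradient projection has
when its step size is small.

The function
\[
\phi(y) = \min \{ |y|, \ \max \{ 2|y| - t, 0 \} \}
\]
has Lipschitz constant 2, and (\ref{equil}) implies that $|\hat{z}_i| \le \phi(y_i)$.
We first show that thresholding amplifies Gaussian noise by less than the
factor $1/\lambda$.
\smallskip

\begin{lemma}\label{scalar}
If $g$ is standard normal and $\sigma \ge 0$, then
$\Ex\, \phi(1 + \sigma g)^2 \le (1 + t^{-4})\sigma^2$.
\end{lemma}
\begin{proof}
Put $y = 1 + \sigma g$.
We have $\phi(y) \le y^2/t$, and $\phi(y) \ne 0$ only if $|y| > t/2$, in which
case $|y| \le (4/3)|\sigma g|$.
Hence $\Ex\, \phi(y)^2 \le 10\sigma^4/t^2$, which is at most $\sigma^2$ when
$\sigma \le t/4$.
If $\sigma \ge t/4$, then the density of $y$ is at least $0.24/\sigma$ on
$[0, t/4]$, where $\phi$ vanishes.
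Consequently,
\[
\Ex\, \phi(y)^2 \le \sigma^2 + 1 - \frac{t^3}{800\sigma} .
\]
Since $t \ge 800$, this is at most $\sigma^2$ when $\sigma \le t^2$.
When $\sigma \ge t^2$, it is at most $\sigma^2 + 1 \le (1 + t^{-4})\sigma^2$.
\end{proof}

Let $\C{G}$ be the event that the following hold for every $j$:
\begin{gather}
\|G_j\| \le (1+\delta)\sqrt{m}, \quad
\big| |\C{S}_j| - \delta m \big| \le \delta^2 m, \quad
\|\xi_j - \one\| \le 2\sqrt{m}, \label{g1} \\
\|(\Gamma_j r)_{\C{S}_j}\| \le 2\sqrt{\delta m}\, \|r\|
\quad \mbox{for all } r \in \mathbb{R}^d, \label{g2} \\
\|\phi(\one + \Gamma_j r)\| \le \left( (1+t^{-4})\|r\| + \delta \right)\sqrt{m}
\quad \mbox{whenever } \|r\| \le 1/\delta . \label{g3}
\end{gather}

\begin{lemma}\label{good}
There exist $\theta \in (0,1)$ and $C$, depending only on $\delta$, such that
$\Prob(\C{G}) \ge 1 - CKe^{-m/C}$ when $d = \lfloor \theta m \rfloor$.
\end{lemma}
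\begin{proof}
It suffices to treat one layer.
By \cite[Thm.~4.6.1]{vershynin}, an $m' \times d'$ matrix with independent, centered,
isotropic, sub-Gaussian rows has norm at most $\sqrt{m'} + C(\sqrt{d'} + s)$ with
probability at least $1 - 2e^{-s^2}$, where $C$ depends only on the sub-Gaussian
norm of the rows.
Apply this to $G_j$, and to the rows of $\Gamma_j$ indexed by $\C{S}_j$, with $s$ a small
multiple of $\sqrt{m}$.
Together with Chernoff bounds for $|\C{S}_j|$ and $\|\xi_j - \one\|^2$, this yields
(\ref{g1}) and (\ref{g2}) for small $\theta$.

For fixed $r$ with $\|r\| \le 1/\delta$, the left side of (\ref{g3}) is a function of
a standard normal vector in $\mathbb{R}^m$ with Lipschitz constant $2/\delta$.
By Lemma~\ref{scalar}, its mean is at most $(1+t^{-4})\|r\|\sqrt{m}$.
By Gaussian concentration, it exceeds its mean by $\delta\sqrt{m}/2$ with
probability at most $\exp(-\delta^4m/32)$.
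The ball of radius $1/\delta$ has a $(\delta/12)$-net with at most
$(1 + 24/\delta^2)^d$ points, so a union bound applies when $\theta$ is small.
By (\ref{g1}), moving $r$ to a nearest point of the net changes the two sides of
(\ref{g3}) by at most $\delta\sqrt{m}/3$ and $\delta\sqrt{m}/6$.
\end{proof}

From now on, $d = \lfloor \theta m \rfloor$.
On the event $\C{G}$, we have
\begin{equation}\label{norms}
\|h^j\| \le 2\sqrt{m}, \quad
\lambda\|A\| \le \frac{1+\lambda}{2}, \quad
\lambda\|(Az)^j\| \le \frac{1+\lambda}{2} \max_l \|z^l\| .
\end{equation}
With $y = h + \lambda Az$, it follows that
\begin{equation}\label{apriori}
\|z^j\| \le \|y^j\| + \sqrt{m} \ \mbox{ for all } j
\quad \Longrightarrow \quad
\max_j \|z^j\| \le \frac{6\sqrt{m}}{1-\lambda} .
\end{equation}
We now show that every equilibrium is correlated with the planted vector in the
last layer.
\smallskip

\begin{proposition}\label{wave}
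If $\delta$ is sufficiently small, depending only on $L$, then on the event $\C{G}$
every equilibrium $z$ satisfies
\[
v_K\tr z^K \ge \sqrt{\delta}\, m \quad \mbox{and} \quad
\|\Gamma_K\tr z^K\| \le 2m .
\]
\end{proposition}
\begin{proof}
In this proof, $C$ denotes constants that depend on $L$ but not on $\delta$, $K$, or $m$.
For $1 \le j \le K$, define
\[
u_j = \frac{\chi_j\tr z^j}{\delta m} \quad \mbox{and} \quad
r_j = \frac{\Gamma_j\tr z^j}{m} .
\]
The value $u_0$ is given in (\ref{constants}), and we set $u_{K+1} = 0$ and
$r_0 = r_{K+1} = 0$.
With $\bar{u}_j = (u_{j-1} + u_{j+1})/2$ and $\bar{r}_j = (r_{j-1} + r_{j+1})/2$, we have
\begin{equation}\label{field}
y^j = \one + \lambda\bar{u}_j\chi_j + \lambda\Gamma_j\bar{r}_j .
\end{equation}
Put $Y_j = 1 + \lambda\bar{u}_j$, $U = \max_{0 \le j \le K} |u_j|$, and
$Z = \max_j \|z^j\|/\sqrt{m}$.
By (\ref{apriori}), $Z \le C$, and by (\ref{g1}), $\|\bar{r}_j\| \le (1+\delta)Z$.
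The Schwarz inequality, (\ref{g1}), (\ref{g2}), and (\ref{field}) give
\begin{equation}\label{averages}
\bigg| u_j - \frac{1}{\delta m}\sum_{i \in \C{S}_j} \hat{z}^j_i \bigg|
\le 2\sqrt{\delta} + 2Z, \quad
\frac{1}{\delta m}\sum_{i \in \C{S}_j} |y^j_i - Y_j| \le 3\sqrt{\delta}\,U + 6Z .
\end{equation}
Since $|\hat{z}^j_i| \le |y^j_i|$, it follows that
\[
|u_j| \le (1+\delta)(1 + \lambda U) + 3\sqrt{\delta}\,U + 8Z + 2\sqrt{\delta}
\quad \mbox{for } 1 \le j \le K .
\]
Hence, $U \le C$ when $\delta$ is small.

Next we show that $Z$ is small.
Apply $\phi$ to (\ref{field}), and use (\ref{g3}) and $\|\chi_j\| \le 2\sqrt{\delta m}$.
Since $\|z^j\| \le \|\phi(y^j)\| + \delta\sqrt{m}$, we obtain
\[
Z \le \lambda(1 + t^{-4})(1+\delta)Z + 2\delta + 4\sqrt{\delta}\,U .
\]
By (\ref{lambda}), $Z \le C\sqrt{\delta} \le 1$ for small $\delta$.
This gives the second assertion, and it shows that both right sides in
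(\ref{averages}) are at most $C\sqrt{\delta}$.

By (\ref{equil}), we have $|\hat{z}^j_i| \le |Y_j| + |y^j_i - Y_j|$ and
$\hat{z}^j_i \ge \min\{0, Y_j\} - |y^j_i - Y_j|$.
If $Y_j \ge 2\bar{t}$, then also $\hat{z}^j_i \ge Y_j - 2|y^j_i - Y_j|$, since
$\hat{z}^j_i \ne y^j_i$ implies that $\hat{z}^j_i = 0$ and $y^j_i < Y_j/2$.
Sum these inequalities over $\C{S}_j$ and use (\ref{g1}) and (\ref{averages}).
With $\eta = C\sqrt{\delta}$, we find that for $1 \le j \le K$,
\begin{equation}\label{three}
|u_j| \le |Y_j| + \eta, \quad
u_j \ge \min\{0, Y_j\} - \eta, \quad
u_j \ge Y_j - \eta \ \mbox{ if } Y_j \ge 2\bar{t} .
\end{equation}
Take $\delta$ so small that $\eta \le 1 - \lambda \le 1/2$.
If the maximum $U$ is attained at some $j \ge 1$, then the first inequality gives
$U \le 2 + \lambda U$.
So $U \le u_0$ in any case.
If $u_* = \min_j u_j$ is negative, then the second inequality gives
$u_* \ge \lambda u_* - \eta$.
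So $u_j \ge -1$ for all $j$.

We claim that
\begin{equation}\label{sweep}
u_{j-1} \ge \rho u_j + a \quad \mbox{for } 1 \le j \le K+1 .
\end{equation}
For $j = 1$, this follows from $u_1 \le u_0$ and (\ref{lambda}).
If it holds for some $j \le K$, then
\[
Y_j \ge 1 + \lambda(a - 2)/2 \ge \lambda a/2 \ge 2\bar{t} .
\]
By (\ref{three}), $u_j \ge 1/2 + \lambda(u_{j-1} + u_{j+1})/2$.
Multiply by $2/\lambda = \rho + 1/\rho$ and use (\ref{sweep}) to obtain
$u_j/\rho \ge 1 + a + u_{j+1}$.
Since $\rho(1+a) = a$, this is (\ref{sweep}) for $j+1$.
Finally, (\ref{sweep}) with $j = K+1$ gives $u_K \ge a \ge 1$, and
$v_K\tr z^K = \sqrt{\delta}\, m u_K$.
\end{proof}

\section{Information in matrix-vector products}
\label{products}
In this section, constants $C$ may depend on $\delta$.
We need two facts about the distribution of the planted vectors.
The first limits what can be gained from exact linear measurements, even if they
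are chosen adaptively.
\smallskip

\begin{lemma}\label{adaptive}
Let $V = V_0 + \sigma g \in \mathbb{R}^m$, where $\sigma > 0$, $g$ is standard normal and
independent of $V_0$, and the components of $V_0$ are independent, have mean $0$, and each lie in
an interval of length $\ell$.
Let $w_1, \ldots, w_q$ be orthonormal, where $w_i$ is a Borel function of
$y_1, \ldots, y_{i-1}$ and $y_i = w_i\tr V$.
If $s^2 = \sigma^2 + \ell^2/4$, then
\[
\Ex \|y\|^2 \le 2qs^2 \log(2s^2/\sigma^2) .
\]
\end{lemma}
\begin{proof}
Given $V_0$ and $y_1, \ldots, y_{i-1}$, the variable $y_i$ is normal with mean $w_i\tr V_0$ and
variance $\sigma^2$.
If $Q(y)$ is the matrix with columns $w_i$, then the density of $y$ is therefore
\[
\pi(y) = (2\pi\sigma^2)^{-q/2}\,
\Ex \exp \left( -\|y - Q(y)\tr V_0\|^2/(2\sigma^2) \right),
\]
where the expectation is over $V_0$ with $y$ fixed.
For any vector $b$,
\[
-\frac{\|y - b\|^2}{2\sigma^2} \le
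-\frac{y\tr(y - b)}{s^2} + \frac{\sigma^2\|y\|^2}{2s^4} .
\]
Since $\|Q(y)y\| = \|y\|$, Hoeffding's lemma gives
$\Ex \exp(y\tr Q(y)\tr V_0/s^2) \le \exp(\ell^2\|y\|^2/(8s^4))$.
Hence $\pi(y) \le (2\pi\sigma^2)^{-q/2}\exp(-\|y\|^2/(2s^2))$, and
$\Ex \exp(\|y\|^2/(4s^2)) \le (2s^2/\sigma^2)^{q/2}$.
The result follows from Jensen's inequality.
\end{proof}

The second fact is that, after a very noisy observation, the conditional mean
is linear in the observation to first order.
This is where the mean and variance in (\ref{G}) are used.
\smallskip

\begin{lemma}\label{channel}
Let $v$ be distributed as one entry of $v_j$, let $0 < \tau \le 1$, and let
$X = \tau v + W$, where $W$ is independent of $v$ and normal with mean $0$ and
variance $\tau$.
Given $X$, the law of $v$ is a mixture of two normal laws with variance
$\delta/(1+\delta\tau)$ whose means differ by at most $\delta^{-1/2}$.
Moreover,
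\[
\Ex \left( \Ex[v \,|\, X] - W \right)^2 \le C\tau^2 .
\]
\end{lemma}
\begin{proof}
The law of $v$ is a mixture of two normal laws with variance $\delta$ whose means differ
by $\delta^{-1/2}$.
Conditioning on $X = x$ multiplies its density by a constant times
$\exp(xv - \tau v^2/2)$, and completing the square gives the first assertion.
Let $\psi(x) = \Ex[v \,|\, X = x]$.
Then $\psi'$ is the conditional variance and $\psi''$ is the conditional third central
moment, so $|\psi''| \le \delta^{-3/2}$.
Since $\Ex v = 0$ and $\Ex v^2 = 1$, we have $|\psi(0)| \le C\tau$ and
$|\psi'(0) - 1| \le C\tau$.
By Taylor's theorem,
\[
|\psi(X) - W| \le C(\tau + \tau|X| + X^2) + \tau|v| .
\]
Since $\Ex X^4 \le C\tau^2$, the proof is complete.
\end{proof}

We also use the Gaussian conditioning principle \cite{bm,bolthausen}.
Suppose that $\Gamma$ has independent standard normal entries, and that products
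$\Gamma\zeta$ and $\Gamma\tr w$ are observed one at a time, each vector being a function of
the earlier observations and of variables independent of $\Gamma$.
Let $\C{Z}$ and $\C{W}$ be the spans of the vectors $\zeta$ and $w$ used so far.
Then, conditionally on the observations and those variables,
$P_{\C{W}}^\perp \Gamma P_{\C{Z}}^\perp$ has the same law as
$P_{\C{W}}^\perp \tilde{\Gamma} P_{\C{Z}}^\perp$ for an independent copy $\tilde{\Gamma}$ of $\Gamma$.
\smallskip

\begin{proposition}\label{hide}
Suppose that $k, q \ge 1$, $K = k+2$, and $(q+1)K \le d/2$.
Consider a randomized algorithm that is given $G_1$, multiplies $A$ by at most $q$ vectors
in $k$ rounds, and returns $z \in \mathbb{R}^{Km}$.
With probability at least $1 - CK\sqrt{q/m}$,
\begin{equation}\label{small}
|v_K\tr z^K| \le (q/m)^{1/4}\, \|\Gamma_K\tr z^K\| .
\end{equation}
\end{proposition}
\begin{proof}
By conditioning on the seed, we may assume that the algorithm is deterministic.
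We describe a procedure that discloses more than the products with $A$, and we
then analyze it one layer at a time.

{\it Step 1. Probes.}
The procedure maintains subspaces $\C{W}_j \subset \mathbb{R}^m$, initially zero, and a list of
vectors $(c_\ell, \zeta_\ell) \in \mathbb{R} \times \mathbb{R}^d$, initially empty, in which the
$\zeta_\ell$ are orthonormal.
Probe number $\ell$ takes a layer $j$ and a unit vector $w \perp \C{W}_j$, and adds $w$ to $\C{W}_j$.
With $\C{Z} = \mbox{span}\{\zeta_1, \ldots, \zeta_{\ell-1}\}$, it appends to the list
\begin{equation}\label{probe}
\zeta_\ell = \frac{P_{\C{Z}}^\perp\Gamma_j\tr w}{\|P_{\C{Z}}^\perp\Gamma_j\tr w\|}, \quad
c_\ell = \frac{w\tr \left( v_j - \sum_{i < \ell} c_i\Gamma_j\zeta_i \right)}
{\|P_{\C{Z}}^\perp\Gamma_j\tr w\|} .
\end{equation}
By Gaussian conditioning, the denominator is almost surely nonzero.
The definition is made so that
\begin{equation}\label{span}
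G_j\tr w = \sum_{i \le \ell} (w\tr\Gamma_j\zeta_i)\,(c_i, \zeta_i) .
\end{equation}
The probe discloses $G_j\tr w$, which together with the earlier list determines
$(c_\ell, \zeta_\ell)$.
It then discloses $G_l(c_\ell, \zeta_\ell) = c_\ell v_l + \Gamma_l\zeta_\ell$ for every layer $l$.

At the start of round $i$, the matrices $G_1, \ldots, G_i$ have been disclosed.
For each vector $x$ submitted in this round and each $j > i$, we probe layer $j$ with
$P_{\C{W}_j}^\perp x^j$, normalized, unless this vector is zero.
We then disclose $G_{i+1}$.
The disclosed data now determine $Ax$.
Indeed, if $j \le i$, then $G_j$ and its neighbors are known.
If $j > i$, then by (\ref{span}), $G_j\tr x^j$ is a known combination of vectors in the
list, so $G_lG_j\tr x^j$ is known for all $l$.
We treat the returned vector $z$ as a submission in round $k+1$.
Each layer is probed at most $q+1$ times, so there are at most $d/2$ probes.

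Put $\tau_\ell = c_1^2 + \cdots + c_\ell^2$, let $\tau_{\rm end}$ be its final value, and set
$\bar{\tau} = \sqrt{q/m} \le 1$.
Since $K > k+1$, the vector $G_K\tr z^K$ is a combination of the $(c_\ell, \zeta_\ell)$.
By the Schwarz inequality,
$|v_K\tr z^K| \le \sqrt{\tau_{\rm end}}\,\|\Gamma_K\tr z^K\|$.
Thus (\ref{small}) holds if $\tau_{\rm end} \le \bar{\tau}$.
Call probe $\ell$ {\it early} if $\tau_{\ell-1} \le \bar{\tau}$, and let $\C{E}_j$ be the set of
early probes of layer $j$.
We will show that
\begin{equation}\label{layer}
\Ex \sum_{\ell \in \C{E}_j} c_\ell^2 \le \frac{C(q + m\bar{\tau}^2)}{d}
\quad \mbox{for each } j .
\end{equation}
If $\tau_{\rm end} > \bar{\tau}$, then the sum of $c_\ell^2$ over all early probes exceeds
$\bar{\tau}$.
By (\ref{layer}) and Markov's inequality, this has probability at most
$2CKq/(d\bar{\tau})$.
Since $d \ge \theta m/2$, the proposition follows.

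{\it Step 2. A representation of one layer.}
Fix $j$, condition on all $G_l$ with $l \ne j$, and follow the procedure until $G_j$ is
disclosed.
We drop the subscript $j$.
By Gaussian conditioning, the process can be generated from $v$ and fresh standard
normal vectors $\omega_\ell \in \mathbb{R}^d$ and $g_\ell \in \mathbb{R}^m$ as follows.
If probe $\ell$ concerns our layer, with vector $w_\ell$, then
$P_{\C{Z}}^\perp\Gamma\tr w_\ell = P_{\C{Z}}^\perp\omega_\ell$.
After every probe $\ell$, of any layer,
$P_{\C{W}}^\perp\Gamma\zeta_\ell = P_{\C{W}}^\perp g_\ell$, where $\C{W}$ is the updated subspace.
A later probe vector $w_\ell$ is orthogonal to all previous subspaces $\C{W}$, so
$w_\ell\tr\Gamma\zeta_i = w_\ell\tr g_i$ for $i < \ell$.

The number $c_\ell$ is determined before $g_\ell$ is drawn.
We may therefore obtain the $g_\ell$ from a standard Brownian motion $W$ in $\mathbb{R}^m$,
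independent of $v$ and the $\omega_\ell$, by setting
\[
g_\ell = \left( W(\tau_\ell) - W(\tau_{\ell-1}) \right)/c_\ell .
\]
If $c_\ell = 0$, we instead take $g_\ell = g_\ell'$ from a further independent normal sequence.
To justify this, enlarge the filtration of $W$ at time 0 by $v$ and by all the $\omega_\ell$ and
$g_\ell'$.
By induction, $\tau_{\ell-1}$ is a stopping time at which $c_\ell$ is known.
The strong Markov property then shows that $g_\ell$ is standard normal given the past.
Now $\sum_{i < \ell} c_ig_i = W(\tau_{\ell-1})$, and for a probe of our layer, (\ref{probe})
becomes
\[
c_\ell = w_\ell\tr \left( v - W(\tau_{\ell-1}) \right)/\|P_{\C{Z}}^\perp\omega_\ell\| .
\]
The numerator, the space $\C{Z}$, and the event $\ell \in \C{E}$ are independent of
$\omega_\ell$.
Given these, the square of the denominator is chi-squared with at least $d/2 + 1$
degrees of freedom, so its reciprocal has mean at most $4/d$.
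Hence,
\begin{equation}\label{numer}
\Ex \sum_{\ell \in \C{E}} c_\ell^2 \le \frac{4}{d}\,
\Ex \sum_{\ell \in \C{E}} \left( w_\ell\tr (v - W(\tau_{\ell-1})) \right)^2 .
\end{equation}

{\it Step 3. Reduction to adaptive measurements.}
Put $X(\tau) = \tau v + W(\tau)$.
Let $\C{H}$ be the $\sigma$-field generated by $X(\tau)$ for $\tau \le \bar{\tau}$, and by all the
$\omega_\ell$ and $g_\ell'$.
We claim that, given $\C{H}$, everything disclosed before an early probe is a function of the
numbers $w_i\tr v$ from the previous probes of our layer.
This follows by induction.
If $\tau_i \le \bar{\tau}$, then the vector $n_i = c_iv + g_i$ is available, since it equals
$(X(\tau_i) - X(\tau_{i-1}))/c_i$, or $g_i'$ when $c_i = 0$.
The disclosures that involve $G$ are
\begin{align*}
G(c_i, \zeta_i) &= P_{\C{W}}G(c_i, \zeta_i) + P_{\C{W}}^\perp n_i , \\
G\tr w_\ell &= \Big( w_\ell\tr v, \ \
\sum_{i < \ell} (w_\ell\tr n_i - c_iw_\ell\tr v)\zeta_i + P_{\C{Z}}^\perp\omega_\ell \Big) ,
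\end{align*}
and $P_{\C{W}}G$ is known from the probes already made.
This proves the claim.
The same data decide whether the next probe is early, because $c_i$ is known before $n_i$
is needed.
Thus, given $\C{H}$, the vectors $w_\ell$ with $\ell \in \C{E}$ are chosen adaptively as in
Lemma~\ref{adaptive}.
If there are fewer than $q+1$ of them, we extend the orthonormal sequence by a fixed rule.

The bridge $X(\tau) - (\tau/\bar{\tau})X(\bar{\tau})$, $\tau \le \bar{\tau}$, is independent of
$(v, X(\bar{\tau}))$.
Hence, given $\C{H}$, the components of $v$ are independent with the laws described in
Lemma~\ref{channel}.
Let $\bar{v} = \Ex[v \,|\, \C{H}]$, and write
\[
v - W(\tau_{\ell-1}) = (v - \bar{v}) + (\bar{v} - W(\bar{\tau}))
+ (W(\bar{\tau}) - W(\tau_{\ell-1})) .
\]
We bound the contribution of each term to the sum on the right side of (\ref{numer}).
For the first, Lemma~\ref{adaptive}, applied to $V = v - \bar{v}$ conditionally on $\C{H}$,
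gives $Cq$.
For the second, Bessel's inequality and Lemma~\ref{channel} give
$\Ex\|\bar{v} - W(\bar{\tau})\|^2 \le Cm\bar{\tau}^2$.
For the third, $w_\ell$ and the event $\ell \in \C{E}$ are known at the stopping time
$\tau_{\ell-1}$, so the strong Markov property gives
$\bar{\tau}\,\Ex|\C{E}| \le q+1$.
This establishes (\ref{layer}).
\end{proof}

\section{Lower bound for sparse PCA}
\label{lower}
Let $n \ge 2\kappa$, and put
\[
K = k+2, \quad m = \lfloor \kappa/(2K) \rfloor, \quad
b = 2Ht, \quad \gamma = \delta^2 .
\]
We assume that $m \ge 1$, so that $\kappa \le 4Km \le 12km$.
The indices $2, \ldots, n$ are divided into three sets.
The set $\C{V}$ has $Km$ indices and carries the chain.
The set $\C{D}$ has $2\kappa - 1 - Km$ indices; it will fix the level at which truncation
occurs.
The remaining $n - 2\kappa$ indices are padding.
Extend $A$ by zeros to a matrix of order $n-1$.
Extend $h$ by setting $h_i = b$ on $\C{D}$ and $h_i = 0$ on the padding.
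The covariance matrix is
\begin{equation}\label{Sigma}
\Sigma = \frac{3}{2}I + \frac{1}{4}B, \quad
B = \left( \begin{array}{cc}
1 & \gamma h\tr/\sqrt{\kappa} \\
\gamma h/\sqrt{\kappa} & \lambda A
\end{array} \right) .
\end{equation}
On the event $\C{G}$, (\ref{norms}) gives $\|h\| \le 2b\sqrt{\kappa}$ and
$\|B\| \le 1 + 2\gamma b$.
For small $\delta$, we have $2\gamma b \le 1$, and so $I \preceq \Sigma \preceq 2I$.
The diagonal of $\Sigma$ is always $(7/4, 3/2, \ldots, 3/2)$.
Thus the starting guess of \cite{hpz,yuan} is $e_1$, and knowledge of the diagonal gives an
algorithm no further advantage.
\smallskip

\begin{lemma}\label{embed}
Suppose that $\delta$ is sufficiently small, depending only on $L$, and that $\C{G}$ occurs.
Let $c = \gamma^4/(64(H+1))$.
If $x \in \Omega$, $f(x) \le f(e_1)$, and $\Delta_L(x) \le c/k$, then the restriction of $x$ to
$\C{V}$ is a nonzero scalar times an equilibrium.
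\end{lemma}
\begin{proof}
Here $C$ depends on $L$ but not on $\delta$.
Write $x = (x^0, x')$ with $x^0 \in \mathbb{R}$.
The condition $f(x) \le f(e_1)$ says that $x\tr Bx \ge 1$.
By (\ref{norms}), this implies that $(1-\lambda)\|x'\|^2/2 \le 4\gamma b\|x'\|$.
Hence $\|x'\| \le 1/2$ and $(x^0)^2 \ge 3/4$ for small $\delta$.
Define
\[
z = \frac{\sqrt{\kappa}}{\gamma x^0}\,x', \quad
y = h + \lambda Az, \quad p = (H-1)z + y .
\]
Let $P = (B + (H-1)I)x$ and $\nu = \|T_\kappa(P)\|$.
The last $n-1$ components of $P$ form the vector $\gamma x^0p/\sqrt{\kappa}$, and
\[
H \le P\tr x \le \nu \le H + 2\gamma b \le H+1 .
\]
Since $2\Sigma + LI = (B + (H-1)I)/2$, (\ref{formula}) gives
$2\Delta_L(x) = \nu - P\tr x$.
Choose a set $\C{R} \subset \{2, \ldots, n\}$ of $\kappa - 1$ indices that contains the
support of $z$.
Then
\[
\|P_{\C{R}\cup\{1\}} - \nu x\|^2 + \left( \nu^2 - \|P_{\C{R}\cup\{1\}}\|^2 \right)
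= 4\nu\Delta_L(x) ,
\]
and both terms on the left are nonnegative.
After multiplication by $\kappa/(\gamma x^0)^2$, the right side is at most $\gamma^2m$.
With $e = p_{\C{R}} - \nu z$, we conclude that
\begin{equation}\label{swap}
\|e\| \le \gamma\sqrt{m} \quad \mbox{and} \quad
\|p_{\C{I}}\| \le \|p_{\C{J}}\| + \gamma\sqrt{m}
\end{equation}
whenever $\C{J} \subset \C{R}$, $\C{I} \subset \{2, \ldots, n\} \setminus \C{R}$, and
$|\C{I}| = |\C{J}|$.

The definition of $e$ can be written $(1 + \nu - H)z = y_{\C{R}} - e$.
Hence $|z_i| \le |y_i| + |e_i|$ for all $i$, and (\ref{apriori}) gives
$\|z^j\| \le C\sqrt{m}$ in each layer.
Since $0 \le \nu - H \le 2\gamma b$, it follows that
\begin{equation}\label{close}
\|z^j - (y_{\C{R}})^j\| \le C\gamma\sqrt{m} .
\end{equation}
It remains to correct the coordinates of $y_{\C{R}}$ that violate (\ref{equil}).
Fix a layer, and note that each of $\C{R}\setminus\C{V}$ and $\C{D}\setminus\C{R}$ has at least
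$\kappa/2 - 1 \ge m$ elements.

First, let $\C{I}$ consist of the indices of the layer that lie outside $\C{R}$ and have
$|y_i| \ge \bar{t} = 2Hb$.
Choose $\C{J} \subset \C{R}\setminus\C{V}$ of the same size.
We have $p_{\C{I}} = y_{\C{I}}$.
On $\C{J}$, we have $|y_i| \le b$, and so $|p_i| \le Hb + H|e_i|$.
By (\ref{swap}),
\[
\|y_{\C{I}}\| \le Hb\sqrt{|\C{I}|} + (H+1)\gamma\sqrt{m}
\le \|y_{\C{I}}\|/2 + (H+1)\gamma\sqrt{m} .
\]
Thus $\|y_{\C{I}}\| \le C\gamma\sqrt{m}$.

Second, let $\C{J}'$ consist of the indices of the layer that lie in $\C{R}$ and have
$|y_i| \le t$.
Choose $\C{I}' \subset \C{D}\setminus\C{R}$ of the same size.
We have $p_i = b$ on $\C{I}'$.
Since $p = Hy + (H-1)(z - y)$ and $Ht = b/2$, (\ref{swap}) and (\ref{close}) give
\[
b\sqrt{|\C{J}'|} \le \|p_{\C{J}'}\| + \gamma\sqrt{m}
\le (b/2)\sqrt{|\C{J}'|} + C\gamma\sqrt{m} .
\]
Thus $\|y_{\C{J}'}\| \le t\sqrt{|\C{J}'|} \le C\gamma\sqrt{m}$.

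On this layer, set $\hat{z} = y_{\C{R}} + y_{\C{I}} - y_{\C{J}'}$.
Then (\ref{equil}) holds, and
$\|z^j - \hat{z}^j\| \le C\delta^2\sqrt{m} \le \delta\sqrt{m}$ for small $\delta$.
\end{proof}

We can now prove the main result.
\smallskip

\begin{theorem}\label{main}
For each $L \ge 0$, there exist $c > 0$ and $C$, depending only on $L$, with the following
property.
If $1 \le k \le q$, $\kappa \ge Ck^3q$, and $n \ge 2\kappa$, then there is a distribution on
$n \times n$ symmetric matrices with $I \preceq \Sigma \preceq 2I$ and diagonal
$(7/4, 3/2, \ldots, 3/2)$ such that the point $x$ returned by any $(k,q)$-algorithm satisfies
\begin{equation}\label{bound}
\Prob \left( f(x) \le f(e_1) \ \mbox{ and } \ \Delta_L(x) \le \frac{c}{k} \right)
\le \frac{1}{2}\sqrt{\frac{Ck^3q}{\kappa}} .
\end{equation}
\end{theorem}
\begin{proof}
Fix $\delta$ small enough for Proposition~\ref{wave} and Lemma~\ref{embed}, and take $c$ from
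that lemma.
We have $m \ge \kappa/(12k) \ge Ck^2q/12$.
If $C$ is large enough, then $(q+1)K \le d/2$ and $(q/m)^{1/4} < \sqrt{\delta}/2$, and
$\Prob(\C{G}) \ge 1/2$ by Lemma~\ref{good}.
The required distribution is that of (\ref{Sigma}) conditioned on $\C{G}$.

Run the algorithm on the unconditioned matrix.
Since $h$ is determined by $G_1$, each product with $\Sigma$ can be formed from $G_1$ and one
product with $A$.
Hence, Proposition~\ref{hide} applies to the restriction of $x$ to $\C{V}$.
Suppose that $\C{G}$ and the event in (\ref{bound}) both occur.
By Lemma~\ref{embed}, this restriction is a nonzero multiple of an equilibrium $z$.
By Proposition~\ref{wave},
\[
v_K\tr z^K \ge \sqrt{\delta}\,m > 2m(q/m)^{1/4} \ge (q/m)^{1/4}\|\Gamma_K\tr z^K\| .
\]
Since (\ref{small}) is homogeneous, it fails for the restriction of $x$.
The conditional probability in (\ref{bound}) is therefore at most a constant times
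$K\sqrt{q/m} \le 3\sqrt{12k^3q/\kappa}$, where the constant depends only on $\delta$.
Increasing $C$ if necessary gives (\ref{bound}).
\end{proof}

Consider the task of finding, with probability at least $2/3$, a point $x \in \Omega$ with
$f(x) \le f(e_1)$ and $\Delta_L(x) \le \epsilon$, where $I \preceq \Sigma \preceq 2I$.
By Proposition~\ref{upper} and Theorem~\ref{main} with $q = k$, the number of products needed
in the worst case over $n$, $\kappa$, and $\Sigma$ has exact order $1/\epsilon$ as $\epsilon \to 0$.
If we ask instead that some $y \in \C{X}_L(x)$ satisfy $\|y - x\| \le \epsilon$, then by
Lemma~\ref{step} the exact order is $1/\epsilon^2$.

We next apply the theorem to the two algorithms of \cite{hpz}.
The approximate Newton algorithm picks
$\beta_j \in [\alpha_{\min}, \alpha_{\max}] \subset (-\infty, 0)$ and tries
$\alpha_j = \beta_j, \sigma\beta_j, \sigma^2\beta_j, \ldots$ in (\ref{model}), where
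$\sigma \in (0,1)$.
It accepts the first trial with $f(x_{j+1}) \le f_j^{\max} + \alpha_jE_j^2/2$, where
$f_j^{\max}$ is the maximum of the last $M$ objective values and $f_0^{\max} = f(x_0)$.
We assume that the step sizes $s_j$ of gradient projection, the values $\beta_j$, and the
choices among ties are given by fixed Borel rules in terms of the iterates and gradients
computed so far.
The safeguarded BB formula is such a rule.
\smallskip

\begin{corollary}\label{sharp}
Let $x_0 = e_1$, and consider either gradient projection with step sizes $s_j \ge s > 0$, or
the approximate Newton algorithm with memory $M \ge 1$.
For each $k \ge 1$, there is a problem $(\ref{spca})$ with $I \preceq \Sigma \preceq 2I$ and
$n = 2\kappa = O(k^4)$ on which
\[
E_j \ge c/\sqrt{k} \quad \mbox{for all } 0 \le j < k .
\]
For gradient projection, also $\nabla f(x_j)(x_j - x_{j+1}) \ge c/k$ for all $j < k$, and the
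constants depend only on $s$.
For the approximate Newton algorithm, $c > 0$ is an absolute constant, and the constant in
$O(k^4)$ depends only on $\sigma$ and $\alpha_{\min}$.
\end{corollary}
\begin{proof}
Take $L = 1/s$ for gradient projection and $L = 0$ for the approximate Newton algorithm.
In both cases, $\alpha_j \le L$ and $f(x_j) \le f(e_1)$ for all $j$.
Gradient projection obtains $\Sigma x_0, \ldots, \Sigma x_{k-1}$ with $k$ products.
In the approximate Newton algorithm, a trial point $y$ satisfies
$f(y) \le f(x_j) - (1 + \alpha_j/2)\|y - x_j\|^2$, so it is accepted if $\alpha_j \ge -1$.
The number of trials is therefore bounded by some $J$ that depends only on $\sigma$ and
$\alpha_{\min}$.
All $J$ trial points are determined once $\Sigma x_j$ is known, and they can be multiplied in
one round.
Thus $\Sigma x_0, \ldots, \Sigma x_{k-1}$ are obtained with at most $Jk$ products in $k$ rounds.

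In either case, return the iterate $x_j$, $j < k$, with the smallest value of $\Delta_L$.
By Theorem~\ref{main}, there is a matrix of the stated size for which
$\Delta_L(x_j) > c/k$ for all $j < k$.
Lemma~\ref{step} gives the bound for $E_j$, with a new constant $c$.
When $\alpha_j > 0$, we also have
$\nabla f(x_j)(x_j - x_{j+1}) \ge \Delta_{\alpha_j}(x_j) \ge \Delta_L(x_j)$.
\end{proof}

Replacing $k$ by $kM$ shows that (\ref{hpzrate}) has the right order in $k$ for each fixed $M$.
The bound for gradient projection shows the same for the $O(1/k)$ estimate in
\cite[Remark~2]{hpz}.

\begin{remark}
When $\kappa = n$, $(\ref{formula})$ gives
$\Delta_L(x) \le \Delta_0(x) \le 2(\|\Sigma\| - x\tr\Sigma x)$.
By {\rm \cite{kw}}, the better of $e_1$ and the randomized Lanczos vector has
$\Ex\,\Delta_L = O((\log n)^2/k^2)$.
Since the dimension in Theorem~$\ref{main}$ is polynomial in $k$, no bound of the form
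$(\log n)^{O(1)}/k^{1+\eta}$ with $\eta > 0$ can hold for $\kappa = n/2$.
The difficulty lies in finding the support.
By $(\ref{norms})$ and interlacing, in every principal submatrix of our $\Sigma$ that contains
the first index, the largest eigenvalue exceeds the others by at least $(1-\lambda)/8$.
\end{remark}

\begin{remark}
The matrix $(2\Sigma + LI)/(2+L)$ has condition number at most $1 + 2/(2+L)$, and its measure
$\Delta_0$ is a constant multiple of the measure $\Delta_L$ for $\Sigma$.
Hence, the lower bound of order $1/k$ for $\Delta_0$ holds under any fixed bound greater
than $1$ on the condition number.
\end{remark}

\begin{remark}
The condition $f(x) \le f(e_1)$ cannot be omitted for the matrices $(\ref{Sigma})$.
Any $x \in \Omega$ that is supported on $\C{D}$ and has $\one\tr x = 0$ is an eigenvector of
$\Sigma$, so $\Delta_L(x) = 0$.
Such a point explains less variance than the first variable alone.
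\end{remark}

\section{Conclusion}
\label{conclusion}
Among algorithms for sparse PCA that use matrix-vector products and do at least as well as
the best single variable, gradient projection with a fixed step size attains the optimal
worst-case order for its own stationarity measure.
The rate $1/\sqrt{k}$ proved in \cite{hpz} for the approximate Newton algorithm is optimal in
the same sense.
Any proof of a better rate for BB steps must therefore use more than bounds on the
eigenvalues of $\Sigma$.

The hard matrix depends on $k$, and our constants are far from those of practical problems,
so the result does not conflict with the speedups observed in \cite{hpz}.
We have not determined the dependence on the memory $M$, the best dependence on the step
size, or whether dimension of order $k^4$ is necessary.

\end{document}
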